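# A Short Hardness Proof for the Separation of Minimal Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, Martin and Weismantel proved that the separation problem for minimal cover inequalities is $\mathcal{NP}$-hard. We derive their theorem from a single identity. For a knapsack with positive integer weights $a_i \le b$ and integer capacity $b$, the point $x_i = 1 - a_i/(b+2)$ violates the inequality of a cover exactly when the cover has weight $b+1$. Separating this point is therefore the subset sum problem on the same data. The identity also gives hardness for points that satisfy the knapsack constraint and, with two knapsacks, for two classes of joint inequalities of the multiple knapsack polytope.

## 1 Introduction

Consider a set $V$ of *items* with positive integer *weights* $a_i$ and a knapsack with integer *capacity* $b$. A set of items whose weight exceeds $b$ is a *cover*. At least one of its items must stay outside the knapsack, which gives a valid inequality for the knapsack polytope. A cutting plane algorithm that uses these inequalities has to find out whether a given fractional point violates one of them. This task is called the *separation problem*.

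Crowder, Johnson and Padberg [CJP83] wrote this task as a 0/1 knapsack problem with objective function coefficients $1-x_i$. Ferreira, Martin and Weismantel [FMW93, Theorem 3.1] proved that it is $\mathcal{NP}$-hard for minimal covers. Klabjan, Nemhauser and Tovey [KNT98] showed that cover separation is $\mathcal{NP}$-complete for optimal solutions of the linear relaxation, both when there is one constraint and, with many constraints, when the solution is an extreme point. Hardness is also known for lifted cover inequalities [GNS99] and for $(1,d)$-configuration and weight inequalities [DLZ24]. The last of these results is obtained from the subset sum problem.

The purpose of this paper is a simpler proof of the theorem of [FMW93]. The reduction given there starts from a knapsack problem with profits $c$, weights $w$ and a threshold for each. It takes $c$ as the new weight vector and encodes $w$ and its threshold $k$ in the point $x_i = 1 - w_i/k + \epsilon$, where $0<\epsilon<1/(k|V|)$. The two directions are verified separately. One needs an estimate of the accumulated perturbation, and the other needs a passage to a minimal solution.

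We keep the idea, due to [FMW93], of storing a weight vector in $1-x$. We apply it in the classical special case where profits equal weights, that is, to the subset sum problem. With the right denominator, the violated covers are then *identical* to the solutions of the subset sum instance. The perturbation and its estimate disappear, minimality is automatic, and both directions become one equivalence.

This comparison refers to the proof in [FMW93]. We quote the result of [KNT98] from [DLZ24] and have not seen its original proof. Its extreme point version goes beyond the theorem of [FMW93] and is not reproved here.

Section 2 collects the definitions. Section 3.1 contains the complete proof of the theorem, and Section 3.2 draws two consequences.

## 2 Covers and Their Inequalities

For a vector $u$ and an index set $S$ we write $u(S) := \sum_{i\in S} u_i$. All weights and capacities are positive integers, and all numbers are encoded in binary. As in [FMW93], every item is required to fit into every knapsack.

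Let $(V,a,b)$ be an instance of the single knapsack problem. A cover $S\subseteq V$ is *minimal* if $a(S\setminus\{j\})\le b$ for all $j\in S$. Its *minimal cover inequality* is

$$x(S)\le |S|-1.$$

The following notions are needed only in Section 3.2. An instance $(N,M,f,F)$ of the multiple knapsack problem has items $i\in N$ with weights $f_i$ and knapsacks $k\in M$ with capacities $F_k$. Its *linear relaxation* consists of all $y\in[0,1]^{N\times M}$ with $\sum_{i} f_i y_{ik}\le F_k$ for $k\in M$ and $\sum_k y_{ik}\le 1$ for $i\in N$. For $M=\{1,2\}$ we consider two classes of joint inequalities from [FMW93].

If $S\subseteq N$ satisfies $f(S)>F_1+F_2$, the *multiple cover inequality* for $S$ and the two knapsacks is

$$\sum_{i\in S}(y_{i1}+y_{i2})\le |S|-1.$$

Let $\{k,l\}=\{1,2\}$ and let $S$ be a minimal cover for knapsack $k$. Let $T\subseteq N\setminus S$ be such that $T\cup\{i\}$ is a cover for knapsack $l$ for every $i\in S$. The corresponding *extended cover inequality* is

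$$\sum_{i\in S}(y_{ik}+y_{il})+\sum_{i\in T}y_{il}\le |S|+|T|-1.$$

This class differs from the single knapsack inequalities of the same name studied in [DLZ24].

## 3 The Separation Problem

The only result we use without proof is the $\mathcal{NP}$-completeness of the subset sum problem ([K72]; see also [GJ79, Problem SP13]). It is convenient to call the target $b+1$.

> **(SSP)** Given a finite set $V$, positive integers $a_i$ $(i\in V)$ and a positive integer $b+1$. Is there a set $S\subseteq V$ with $a(S)=b+1$?

We may assume that $V\neq\emptyset$ and $a_i\le b$ for all $i\in V$. Indeed, an item of weight $b+1$ answers the question, heavier items can be deleted, and an empty instance has no solution.

### 3.1 Separation of Minimal Cover Inequalities

**Theorem 3.1** (Ferreira, Martin and Weismantel) *Separating minimal cover inequalities is $\mathcal{NP}$-hard, even for a single knapsack. More precisely, the following decision problem is $\mathcal{NP}$-complete.*

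> **(SMC)** Given a single knapsack instance $(V,a,b)$ and a rational point $x\in[0,1]^V$. Is there a minimal cover $S$ with $x(S)>|S|-1$?

**Proof.** A proposed set $S$ can be checked in polynomial time, so (SMC) is in $\mathcal{NP}$. Given an instance of (SSP), keep $V$, $a$ and $b$, and compute in polynomial time

$$x_i := 1-\frac{a_i}{b+2}\in[0,1]\qquad (i\in V). \tag{1}$$

Every set $S\subseteq V$ satisfies $x(S)=|S|-a(S)/(b+2)$. Since $a(S)$ is an integer,

$$x(S)>|S|-1 \iff a(S)\le b+1. \tag{2}$$

The covers are the sets with $a(S)\ge b+1$, so the violated covers are exactly the sets of weight $b+1$. Such a cover is minimal, because removing an item lowers its weight by at least one. Hence (SMC) and (SSP) have the same solutions. ■

### 3.2 Further Consequences

In a cutting plane algorithm the point to be separated satisfies the linear relaxation. The point (1) has this property once a heavy item is added to the subset sum instance. Padding with heavy items is a standard device; compare [K72] and [DLZ24, Theorem 2].

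**Corollary 3.2** *(SMC) remains $\mathcal{NP}$-complete when restricted to points with $\sum_{i\in V}a_ix_i\le b$.*

**Proof.** Let $(V,a,b)$ be an instance of (SSP). Add an item $0$ of weight $a_0:=a(V)+2$ and set $b':=b+a_0$. Every item has weight at most $b'$. A set of weight $b'+1>a(V)$ must contain item $0$, and its other items then have total weight $b+1$. Conversely, adding item $0$ to a set of weight $b+1$ gives weight $b'+1$. The two subset sum instances are therefore equivalent.

Apply the reduction of Theorem 3.1 to the new instance. Then $x_0=(b+2)/(b'+2)$, and

$$a_0x_0+\sum_{i\in V}a_ix_i\;\le\;(b+2)+a(V)\;=\;b'. \qquad ■$$

It was conjectured in [FMW93] that the other classes of inequalities considered there cannot be separated in polynomial time either. Provided that $\mathcal{P}\ne\mathcal{NP}$, equivalence (2) confirms this for the two joint classes of Section 2.

**Corollary 3.3** *For two knapsacks, the separation problems for the multiple cover inequalities and for the extended cover inequalities of Section 2 are both $\mathcal{NP}$-hard, even for points of the linear relaxation.*

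**Proof.** By the proof of Corollary 3.2, we may start from an instance $(V,a,b)$ of (SSP) whose point (1) satisfies $\sum_{i\in V} a_ix_i\le b$. Let $z$ be a new item and set

$$N:=V\cup\{z\},\qquad f_i:=a_i\ \ (i\in V),\qquad f_z:=F_1:=F_2:=b.$$

Define $y_{i1}:=x_i$ for $i\in V$ and $y_{z2}:=1$, and let all other components of $y$ be zero. Then $y$ lies in the linear relaxation.

Suppose that $S\subseteq V$ has weight $b+1$. Then $S\cup\{z\}$ defines a multiple cover inequality. Moreover, $S$, $T=\{z\}$, $k=1$ and $l=2$ define an extended cover inequality. At $y$ both read $x(S)+1\le |S|$, so both are violated by (2).

Conversely, suppose that $y$ violates an inequality of either class. Let $U$ be the set of items occurring in it, and put $W:=U\setminus\{z\}$. The right hand side is $|U|-1$, and the left hand side is at most $x(W)+|U|-|W|$. Thus $x(W)>|W|-1$, and (2) gives $a(W)\le b+1$. It remains to show that $a(W)>b$.

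- For a multiple cover inequality, $a(W)\ge f(U)-f_z>b$.
- For an extended cover inequality with $z\notin S$, the set $W$ contains the cover $S$.
- For an extended cover inequality with $z\in S$, we have $z\notin T$. Since $\{z\}$ is not a cover, $S$ contains some item $i\ne z$, and $W$ contains the cover $T\cup\{i\}$.

In every case $a(W)=b+1$, so $W$ solves (SSP). ■

## 4 Conclusions

For every integer knapsack into which each item fits, there is an explicit point whose violated minimal covers are the sets that exceed the capacity by exactly one. This observation proves the hardness theorem of [FMW93]. With one or two additional items, it also covers points of the linear relaxation and the multiple cover and extended cover inequalities for two knapsacks. We have not treated the heterogeneous two-cover inequalities, to which the conjecture of [FMW93] also applies.
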